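# Minimal Sufficient Reasons for LTL Effects: Verification Is coNEXPTIME-Complete and Existence Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient reason is a set of input events on a trace of a reactive system that forces an LTL effect to hold. Frenkel and Rutman Moshe showed that an inclusion-minimal sufficient reason, when there is one, can be synthesized in triply exponential time. We give a doubly exponential algorithm, and prove that two exponentials are necessary when the reason is written out as a lasso. We show that deciding whether a minimal reason exists is EXPSPACE-complete, and that verifying a given one is coNEXPTIME-complete. All three lower bounds hold for fixed one-state systems. For a fixed effect, existence is in PSPACE and verification is in coNP, and both bounds are attained. Finally, a conjunction of a safety and a guarantee formula always has a minimal reason, while existence is already EXPSPACE-hard for disjunctions of such formulas.

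## 1 Introduction

In this work, we determine the complexity of minimal explanations for the behavior of reactive systems. Suppose that a trace $\pi$ of a system $T$ satisfies an LTL formula $\varphi$, called the *effect*. Typically $\pi$ is a counterexample returned by a model checker, and $\varphi$ describes the failure. Frenkel and Rutman Moshe [9] explain the effect by a *sufficient reason* (SR): a set of input events such that every trace that agrees with $\pi$ on them also satisfies $\varphi$. The set of all input events is always sufficient, so the informative reasons are the inclusion-*minimal* ones (MSRs).

On a finite trace, one finds an MSR by discarding events one at a time. On an infinite trace this can fail, and there may be no MSR at all. The synthesis theorem of [9, Theorem 3] reduces the search to HyperLTL model checking with two quantifier alternations, which gives a 3EXPTIME bound. For verifying a candidate MSR, [9] proves PSPACE-hardness and a doubly exponential upper bound. We close both gaps.

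*Contributions.* Our results on MSRs are the following.

| Problem | Bounds of [9] | This work | This work, worst fixed effect |
|---|---|---|---|
| Verification | PSPACE-hard, at most doubly exponential | coNEXPTIME-complete | coNP-complete |
| Existence | in 3EXPTIME | EXPSPACE-complete | PSPACE-complete |
| Synthesis of a lasso | triply exponential time | doubly exponential time, necessary and sufficient | exponential time, necessary and sufficient |

The lower bounds for synthesis are unconditional: we construct instances whose only MSR has no short lasso. Verification is hard already for safety effects (Theorem 2). Existence and synthesis are hard already for implications between two safety formulas, that is, for disjunctions of a guarantee and a safety formula (Theorem 3). For conjunctions, an MSR always exists (Theorem 1).

The difficulty in the lower bounds for existence and synthesis is that an MSR may fix any of the inputs. In particular, it can switch off the inputs that a reduction uses to check a computation. Our main construction (Lemma 4) ensures that no such reason is minimal. In Section 6 we apply a variant of it to contrastive explanations.

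## 2 Preliminaries

**Systems and traces.** A *system* is a Mealy machine $T=(Q,q_0,\delta,\mathrm{IP},\mathrm{OP})$, where $\delta:Q\times 2^{\mathrm{IP}}\to Q\times 2^{\mathrm{OP}}$ is given as a table. Each infinite input sequence over $\Sigma=2^{\mathrm{IP}}$ determines one *trace*, which lists the inputs and outputs at every timestep. A *lasso* for an infinite word $uv^\omega$ is the pair $(u,v)$, and its length is $|u|+|v|$.

**Temporal logic.** We use LTL with the operators $\bigcirc$ (next), $\mathcal U$ (until), $\Diamond$ (eventually), $\Box$ (globally), and weak until, $\psi\,\mathcal W\,\chi\equiv(\psi\,\mathcal U\,\chi)\vee\Box\psi$. The length of $\varphi$ is $|\varphi|$.

A formula is a *safety* formula if every word violating it has a finite prefix all of whose extensions violate it. This is the case if its negation normal form uses no temporal operators other than $\bigcirc$, $\Box$ and $\mathcal W$. A *guarantee* formula is one whose negation is a safety formula.

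**Automata.** NBA stands for nondeterministic Büchi automaton. We use three known results.

- Every LTL formula $\varphi$ can be translated, in time $2^{O(|\varphi|)}$, into an NBA with $2^{O(|\varphi|)}$ states [15].
- An NBA with $N$ states has a complement NBA whose states are strings of $O(N\log N)$ bits. Its initial state, accepting states and transitions can be recognized in polynomial time [12].
- Given a finite-word automaton over $\{0,1\}$, deciding whether there is $\ell\ge0$ such that it accepts all words of length $\ell$ is NEXPTIME-complete for NFAs and NP-complete for DFAs [10].

**Reasons and explanations** [9]. An *instance* is a triple $\langle\varphi,T,\pi\rangle$, where $\pi$ is a trace of $T$ that satisfies $\varphi$ and is given as a lasso of length $|\pi|$. The set of *events* is $E=\mathbb N\times\mathrm{IP}$. We identify a set $R\subseteq E$ with the word over $\Sigma$ given by $R[t]=\{a\mid\langle t,a\rangle\in R\}$, so sets of events can also be given by lassos.

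A set $R\subseteq E$ is an *SR* if $\varphi$ holds on every trace of $T$ that agrees with $\pi$ on the value of $a$ at time $t$ for all $\langle t,a\rangle\in R$. It is an *MSR* if, in addition, no proper subset of it is an SR.

A *minimal contrastive explanation* (MCE) is a trace of $T$ that violates $\varphi$ and whose set of input differences from $\pi$ is inclusion-minimal among such traces.

## 3 Running Example

Consider a watchdog with one input $z$, meaning that a heartbeat was missed. It outputs $\mathsf{alarm}$ whenever $z$ holds at both the current and the previous timestep. Let $\pi=\emptyset^\omega$.

**An effect with minimal reasons.** For $\Box\neg\mathsf{alarm}$, a set of events is an SR iff it contains at least one of every two consecutive timesteps. The odd timesteps form an MSR. Indeed, if we release an odd timestep $t$, then missing the heartbeats at $t-1$ and $t$ raises the alarm.

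**An effect without minimal reasons.** Now add the assumption that failures are permanent, and consider
$$\Box(z\to\bigcirc z)\to\Box\neg\mathsf{alarm}.$$
This effect is violated exactly when the timesteps at which $z$ holds form an interval $[t,\infty)$. The SRs are therefore the infinite sets of events, and none is minimal. We use this behavior in Section 5.3 to eliminate unwanted reasons.

## 4 Definitions

Fix an instance $\langle\varphi,T,\pi\rangle$.

**Definition 1 (Bad sets and witnesses).** For $D\subseteq E$, let $\pi\oplus D$ be the trace of $T$ whose inputs differ from those of $\pi$ exactly on $D$.

- $D$ is *bad* if $\pi\oplus D\nvDash\varphi$.
- A set of events is *free* if it has no bad subset.
- For $e\in R\subseteq E$, a *witness for $e$ in $R$* is a bad set $D$ with $D\cap R=\{e\}$.

**Observation 1.** $R$ is an SR iff it intersects every bad set, that is, iff $E\setminus R$ is free. Hence the MSRs are the complements of the maximal free sets. The MCEs are the traces $\pi\oplus D$ for minimal bad sets $D$.

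**Definition 2 (Violation automaton).** Let $\mathcal B=(\Sigma,S,s_0,\Delta,F)$ be the product of $T$ with an NBA for $\neg\varphi$, projected on the inputs. It accepts the input sequences whose traces violate $\varphi$. Throughout,
$$N=|Q|\cdot2^{O(|\varphi|)}$$
is an upper bound on $|S|$, chosen so that $\mathcal B$ can be built in time polynomial in $|T|$ and $N$.

**Problem definition.** *Verification* asks whether a set of events, given as a lasso, is an MSR for a given instance. *Existence* asks whether the instance has an MSR. *Synthesis* asks for a lasso of an MSR, or for the answer that there is no MSR.

## 5 Minimal Sufficient Reasons

We begin with a class of effects for which existence is automatic.

**Theorem 1.** *If $\varphi$ is the conjunction of a safety formula $\sigma$ and a guarantee formula $\gamma$, then every instance $\langle\varphi,T,\pi\rangle$ has an MSR.*

*Proof.* Choose $k$ such that every word that shares its first $k$ letters with $\pi$ satisfies $\gamma$. Call an event *late* if its timestep is at least $k$.

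Let $D$ be a bad set of late events. Then $\pi\oplus D$ satisfies $\gamma$, so it violates $\sigma$. This violation is determined by a finite prefix, so $D$ has a finite bad subset.

Start with the empty set, which is free. Go through the late events in order of time, and add each one if the set remains free. The union of the resulting chain has no finite bad subset, so it is free. Then treat the finitely many remaining events in the same way. An event that was refused at some stage cannot be added to the larger final set either. The final set is thus a maximal free set. ∎

### 5.1 Automata Encoding of Minimal Sufficient Reasons

We avoid quantifying over smaller reasons by using the usual criterion for minimal hitting sets [1], which also holds for infinite sets.

**Lemma 1.** *An SR $R$ is minimal iff every $e\in R$ has a witness in $R$.*

*Proof.* Supersets of SRs are SRs, so $R$ is minimal iff no set $R\setminus\{e\}$ with $e\in R$ is an SR. Such a set fails to be an SR iff some bad set $D$ avoids it. Since $D$ intersects $R$, this means that $D\cap R=\{e\}$. ∎

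For $c=(x,r)\in\Sigma\times\Sigma$ and $A\subseteq r$, write $p\xrightarrow{c,A}q$ if $(p,y,q)\in\Delta$ for some $y\in\Sigma$ with $(x\mathbin\triangle y)\cap r=A$. Here $\triangle$ is symmetric difference.

Let $\mathcal C$ be the NBA over $\Sigma\times\Sigma$ with the states, initial state and accepting states of $\mathcal B$, and with the transitions $p\xrightarrow{c,\emptyset}q$. For a word $c_0c_1\cdots$ with $c_t=(x_t,r_t)$, define:

- $P_t$, the set of states that $\mathcal C$ can reach by reading $c_0\cdots c_{t-1}$;
- $L_t$, the set of states from which $\mathcal C$ accepts $c_tc_{t+1}\cdots$.

We consider two conditions on the word.

- **(A)** $s_0\notin L_0$.
- **(B)** For all $t$ and all $a\in r_t$, there are $p\in P_t$ and $q\in L_{t+1}$ with $p\xrightarrow{c_t,\{a\}}q$.

**Lemma 2.** *$R$ is an MSR iff the word with letters $c_t=(\pi[t]\cap\mathrm{IP},R[t])$ satisfies (A) and (B).*

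*Proof.* A set $D$ is bad iff $\mathcal B$ accepts the word with letters $x_t\mathbin\triangle D[t]$. The letters $D[t]$ can be chosen independently of each other. So, for $Z\subseteq R$, there is a bad set $D$ with $D\cap R=Z$ iff some sequence of states $s_0s_1\cdots$ visits $F$ infinitely often and satisfies $s_t\xrightarrow{c_t,Z[t]}s_{t+1}$ for all $t$.

Taking $Z=\emptyset$ shows that (A) holds iff $R$ is an SR. Taking $Z=\{\langle t,a\rangle\}$ shows that (B) holds iff every event of $R$ has a witness. Now apply Lemma 1. ∎

Condition (B) may ask for infinitely many accepting runs. We follow all of them at once with the breakpoint technique of Miyano and Hayashi [14].

**Lemma 3.** *The set of all MSRs is the language of an NBA with $|\pi|\cdot2^{O(N\log N)}$ states. Its initial state, accepting states and transitions can be recognized in time polynomial in $N$, $|T|$ and $|\pi|$.*

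*Proof.* We first build an NBA for (B). Its states are the at most $6^N$ triples $(P,O,W)$ of subsets of $S$ with $W\subseteq O$. The initial state is $(\{s_0\},\emptyset,\emptyset)$, and a state is accepting if $W=\emptyset$. Below, "successor" refers to the transitions of $\mathcal C$ on the current letter. On $c=(x,r)$, the automaton may move from $(P,O,W)$ to $(P',O',W')$ if:

1. $P'$ is the set of successors of states in $P$;
2. for each $a\in r$ there are $p\in P$ and $q\in O'$ with $p\xrightarrow{c,\{a\}}q$;
3. each state in $O$ has a successor in $O'$;
4. if $W=\emptyset$ then $W'=O'$, and otherwise each state in $W\setminus F$ has a successor in $W'$.

Consider an accepting run $(P_t,O_t,W_t)_{t\ge 0}$, and let $q\in O_t$. Choose $t_1\ge t$ with $W_{t_1}=\emptyset$. By item 3, a path leads from $q$ through the $O$-sets to a state of $O_{t_1+1}=W_{t_1+1}$. By item 4, we can extend this path inside the $W$-sets until it meets $F$. It must meet $F$, because a later $W$-set is empty.

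We have thus reached a state of $F\cap O_{t'}$ for some $t'>t$. Repeating the argument gives an accepting run from $q$. Hence $O_t\subseteq L_t$, and item 2 yields (B).

Conversely, assume (B), and put $O_t=L_t$ for $t\ge1$. For $q\in L_t$, let $d_t(q)$ be the least number of steps after which an accepting run from $q$ on $c_tc_{t+1}\cdots$ visits $F$. If $q\notin F$, choose a successor $g_t(q)\in L_{t+1}$ with $d_{t+1}(g_t(q))<d_t(q)$. Put $W_{t+1}=L_{t+1}$ if $W_t=\emptyset$, and $W_{t+1}=g_t(W_t\setminus F)$ otherwise. Items 1–4 hold. While $W_t$ stays nonempty, the maximum of $d_t$ on $W_t$ decreases strictly. So $W_t$ is empty infinitely often, and the run is accepting.

Condition (A) is recognized by the complement of $\mathcal C$, which has $2^{O(N\log N)}$ states. We intersect the two automata, and add a deterministic component that stores the position in the lasso of $\pi$ and supplies $x_t$. By Lemma 2, the resulting NBA accepts exactly the MSRs. ∎

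### 5.2 Verification of Minimal Sufficient Reasons

**Theorem 2.** *MSR verification is coNEXPTIME-complete. Hardness holds for safety effects, with a fixed one-state system, a fixed trace and a fixed candidate. For every fixed effect the problem is in coNP, and for the effect $\Box\neg\mathsf{err}$ it is coNP-complete.*

*Proof. Membership.* Let $R$ be the candidate. The word $c_0c_1\cdots$ of Lemma 2 has a lasso whose length $\ell$ is polynomial in the input. Let $\mathrm{pos}(t)<\ell$ be the position in this lasso that is read at time $t$. Form the product graph of $\mathcal C$ with the lasso, on the vertices $S\times\{0,\dots,\ell-1\}$.

We have $q\in L_t$ iff $(q,\mathrm{pos}(t))$ can reach a cycle through an accepting state. So $L_t$ depends only on $\mathrm{pos}(t)$. We can compute all these sets, and test (A), in time polynomial in the size of the graph.

The pair $(P_t,\mathrm{pos}(t))$ determines the next such pair, and it also determines whether (B) holds at time $t$. It takes at most $\ell2^N$ values. Therefore, if (B) fails, it fails at some $t<\ell2^N$.

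Guess such a $t$ in binary. Compute $P_t$ from the $t$-th Boolean power of the adjacency matrix, by repeated squaring, and check that (B) fails at $t$. We thus recognize the candidates that are not MSRs in nondeterministic time polynomial in $N$ and the input size. This is exponential in general, and polynomial for fixed $\varphi$.

*Hardness.* Both reductions start from an automaton $\mathcal A$ over $\{0,1\}$, and use $\pi=\emptyset^\omega$ and $R=\mathbb N\times\{z\}$ for an input $z$. In both, every bad set will contain a $z$-event, so $R$ is an SR. We show that $R$ is minimal iff $\mathcal A$ rejects some word of every length. By [10], this property is coNP-hard for DFAs and coNEXPTIME-hard for NFAs.

Let $\mathcal A$ be a complete DFA. The system has inputs $b$ and $z$, and runs $\mathcal A$ on the values of $b$. It outputs $\mathsf{err}$ iff $z$ holds and the state before the current transition is not final. For the effect $\Box\neg\mathsf{err}$, the event $\langle t,z\rangle$ has a witness iff $\mathcal A$ rejects a word of length $t$. Lemma 1 gives the claim.

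Now let $\mathcal A$ be an NFA with states $0,\dots,m-1$, initial states $I$, final states $J$, and transition relation $\Theta$. The system has one state, inputs $s,b,z$, and no outputs. We divide time into blocks of length $m$. The input $s$ marks the start of a block, and the values of $b$ in a block encode a set of states. With $j$ ranging over $0,\dots,m-1$, let
$$
\begin{aligned}
\mathit{init}&=\bigwedge_{j\in I}\bigcirc^jb\ \wedge\bigwedge_{j\notin I}\bigcirc^j\neg b,\\
\mathit{step}&=\bigcirc^ms\ \wedge\bigwedge_{j>0}\bigcirc^j\neg s\ \wedge\bigvee_{a\in\{0,1\}}\bigwedge_j\Big(\bigcirc^{m+j}b\leftrightarrow\bigvee_{i:(i,a,j)\in\Theta}\bigcirc^ib\Big),\\
\mathit{stop}&=\bigwedge_{j\in J}\bigcirc^j\neg b\ \wedge\bigvee_j\bigcirc^jz,\\
\varphi&=\neg\Big(s\wedge\mathit{init}\wedge\big((s\to\mathit{step})\ \mathcal U\ (s\wedge\mathit{stop})\big)\Big).
\end{aligned}
$$
This is a safety formula of polynomial length, and $\pi\vDash\varphi$.

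Let $D$ be bad. Up to the time at which the until is fulfilled, $\mathit{step}$ forces $s$ to hold exactly at the multiples of $m$. So this time is $km$ for some $k$. Blocks $0,\dots,k$ then describe the run of the subset construction on a word of length $k$. Block $k$ contains no final state, and it contains an occurrence of $z$. Thus a witness for $\langle t,z\rangle$ yields a rejected word of length $\lfloor t/m\rfloor$.

Conversely, given a rejected word of this length, encode its subset run with $s$ and $b$, and set $z$ at time $t$ only. This is a witness for $\langle t,z\rangle$. Lemma 1 again gives the claim. ∎

In particular, MSR verification is not in PSPACE unless PSPACE = NEXPTIME. Verifying sufficiency alone is PSPACE-complete [9, Theorem 2].

### 5.3 Synthesis of Minimal Sufficient Reasons

We now state our main result. Recall that $N=|Q|\cdot2^{O(|\varphi|)}$.

**Theorem 3.**

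1. *MSR synthesis can be solved in time $\mathrm{poly}(|T|,|\pi|)\cdot2^{O(N\log N)}$. If there is an MSR, then there is one with a lasso of length at most $|\pi|\cdot2^{O(N\log N)}$.*
2. *MSR existence is EXPSPACE-complete, even for a fixed one-state system. It is in PSPACE for every fixed effect, and PSPACE-complete for some fixed effect.*
3. *For a fixed one-state system and every $n\ge3$, there is an effect of length $O(n)$ that has exactly one MSR, and this MSR has no lasso shorter than $2^{2^n}$. For a fixed effect and every $n\ge1$, there is a system with $O(n)$ states that has exactly one MSR, and this MSR has no lasso shorter than $2^n$.*

*Each lower bound uses a fixed set of propositions, the trace $\pi=\emptyset^\omega$, and effects that are implications between two safety formulas.*

To prove the lower bounds, we first show how to force every MSR to spell out a word that passes a given test.

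Let $\mathrm{IP}=\Gamma\uplus H\uplus\{z\}$, where $\Gamma$ is an alphabet and $H$ is a set of helper inputs. We take $\pi$ to be the trace with no input ever set, so that $\pi\oplus D$ is the trace with input sequence $D$. For $w\in\Gamma^\omega$, let
$$Y_w=\{\langle t,w[t]\rangle\mid t\in\mathbb N\}\cup(\mathbb N\times H).$$

**Definition 3 (Checkers).** A *checker* consists of a system $T$ over $\mathrm{IP}$ with the single output $\mathsf{mark}$, and a safety formula $\rho$, such that:

- neither the transitions of $T$ nor $\rho$ depend on $z$;
- $T$ never outputs $\mathsf{mark}$ on an input whose $H$-part is $\emptyset$ or all of $H$.

A *refutation* is a set $D$ without $z$-events such that $\pi\oplus D\vDash\Diamond\mathsf{mark}\wedge\rho$. A word $w\in\Gamma^\omega$ *passes* if $Y_w$ contains no refutation.

By the second requirement, $\pi=\emptyset^\omega$. Given a checker, we define
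$$\mathit{two}=\bigvee_{a\ne a'\in\Gamma}(a\wedge a'),\qquad\mathit{full}=\Big(\bigvee_{a\in\Gamma}a\Big)\wedge\bigwedge_{h\in H}h,$$
$$\sigma=(\Box\neg z\wedge\rho)\ \vee\ \Big(\Box\neg\mathsf{mark}\wedge\big(\Box(z\to\bigcirc z)\vee\Box\mathit{full}\big)\Big),$$
$$\varphi_\rho=\sigma\to\Box\neg(z\vee\mathit{two}\vee\mathsf{mark}).$$
Both sides of the implication are safety formulas, and $\pi\vDash\varphi_\rho$.

**Lemma 4.** *The MSRs for $\langle\varphi_\rho,T,\pi\rangle$ are exactly the sets $E\setminus Y_w$ such that $w$ passes.*

*Proof.* We claim that a set is free iff it contains none of the following:

- (a) a refutation;
- (b) a pair $\{\langle t,a\rangle,\langle t,a'\rangle\}$ with distinct $a,a'\in\Gamma$;
- (c) a *tail* $[t,\infty)\times\{z\}$;
- (d) a set $Y_w\cup\{\langle t,z\rangle\}$ with $w\in\Gamma^\omega$.

A set is bad iff its trace satisfies $\sigma\wedge\Diamond(z\vee\mathit{two}\vee\mathsf{mark})$. All four types satisfy the second conjunct. Type (a) satisfies the first disjunct of $\sigma$. In types (b)–(d), the $H$-part is always empty or always all of $H$, so $\mathsf{mark}$ never holds. Types (b) and (c) satisfy $\Box(z\to\bigcirc z)$, and type (d) satisfies $\Box\mathit{full}$. Hence all four types are bad.

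In the other direction, let $D$ be a bad set that contains no pair of type (b). If the first disjunct of $\sigma$ holds, then $z$ never occurs. So $\mathsf{mark}$ occurs, and $D$ is a refutation. If the second disjunct holds, then $\mathsf{mark}$ never occurs. So $z$ occurs, and $D$ contains a set of type (c) or (d). This proves the claim.

Let $Y$ be a maximal free set. As $Y$ contains no tail, infinitely many $z$-events lie outside it. Let $e$ be one of them. The set $Y\cup\{e\}$ still contains no tail. It also contains no set of type (a) or (b), since these have no $z$-events. By maximality, it must contain a set of type (d), so $Y\supseteq Y_w$ for some $w$.

By (b), $Y$ has no further $\Gamma$-events, and by (d) it has no $z$-events. Therefore $Y=Y_w$. By (a), $w$ passes.

Conversely, if $w$ passes, then $Y_w$ is free. Adding any event to it creates a subset of type (b) or (d), so it is maximal. Observation 1 completes the proof. ∎

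Next, we build checkers for computations. Fix a deterministic one-tape Turing machine $M$ with blank symbol $\sqcup$, whose halting configurations repeat forever. Let $\Gamma$ consist of the tape symbols and the pairs (state, tape symbol). A letter is *rejecting* if it contains the rejecting state. Let $f:\Gamma^3\to\Gamma$ be the usual local rule, which gives the next content of the middle one of three adjacent cells. On triples with several heads, $f$ is arbitrary.

For a nonempty input $\alpha$, let $y\in\Gamma^{|\alpha|+1}$ describe the initial configuration: cell $0$ is blank, $\alpha$ starts in cell $1$, and the head scans cell $1$. For $K\ge|\alpha|+4$, let $w_{\alpha,K}$ be the unique word $w\in\Gamma^\omega$ that satisfies
$$w[0]\cdots w[K-1]=y\,\sqcup^{K-|y|},\tag{1}$$
$$w[t+K]=f(w[t],w[t+1],w[t+2])\quad\text{for all }t.\tag{2}$$

**Observation 2.** Suppose that the head stays within cells $1,\dots,K-3$ for $j$ steps. Then $w_{\alpha,K}$ begins with the first $j+1$ configurations, each restricted to cells $0,\dots,K-2$.

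Indeed, in this concatenation, positions $t+1$ and $t+K$ describe the same cell in consecutive configurations. The first and last letter of each configuration are blank, so (2) also holds across the boundaries between configurations.

Call $w\in\Gamma^\omega$ *correct* if $w=w_{\alpha,K}$ and $w$ has no rejecting letter. There is at most one correct word.

**Lemma 5.** *There are checkers of the following two kinds, whose propositions depend only on $M$, and for which a word passes iff it is correct.*

1. *The system has $O(K)$ states, and $\rho=\mathit{true}$. The checker is computable in time polynomial in $K$.*
2. *For $K=n2^n-1$ with $n\ge2$, the system is fixed and has one state, and $|\rho|=O(n+|\alpha|)$. The checker is computable in time polynomial in $n$ and $|\alpha|$.*

*Proof.* A word is incorrect iff it has a *fault*: a violation of (1), a rejecting letter, or a violation of (2). As in [13], both checkers look for a single fault.

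*Item 1.* We build an NFA that accepts some prefix of $w$ iff $w$ has a fault. In its initial state it has three options:

- compare the first $K$ letters with (1);
- move to a waiting state;
- start a test at the current position.

The waiting state has the last two options. A test accepts at once if its first letter is rejecting. Otherwise it stores three letters, counts to $K$, and accepts if (2) fails. This NFA has $O(K)$ states, and at most three successors for each state and letter.

Let $H=\{h_1,h_2,h_3\}$. On an input with $\Gamma$-part $\{a\}$ and $H$-part $\{h_i\}$, the system moves to the $i$-th $a$-successor, if there is one, and outputs $\mathsf{mark}$ if that successor is accepting. In all other cases it enters a sink with no output. Some subset of $Y_w$ produces $\mathsf{mark}$ iff the NFA accepts a prefix of $w$, as required.

*Item 2.* Let $H=\{h,h',s,b,c\}$. The one-state system outputs $\mathsf{mark}$ iff $h\wedge\neg h'$ holds. The inputs $s,b,c$ carry a binary counter that measures the distance $K$. Let $\mathit{clock}$ be the conjunction of
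$$
\begin{aligned}
&s\wedge\bigwedge_{0<j<n}\bigcirc^j\neg s\ \wedge\ \Box(s\leftrightarrow\bigcirc^ns),\\
&\neg b\wedge\bigcirc(\neg b\ \mathcal W\ s),\\
&\Box(s\to c)\ \wedge\ \Box\big(\bigcirc\neg s\to(\bigcirc c\leftrightarrow(b\wedge c))\big),\\
&\Box\big(\bigcirc^nb\leftrightarrow\neg(b\leftrightarrow c)\big).
\end{aligned}
$$
If we nest the next operators in the first line, this formula has length $O(n)$.

From the time at which it is evaluated, $\mathit{clock}$ has exactly one satisfying assignment to $s,b,c$. The input $s$ starts blocks of length $n$. The values of $b$ in block $i$ spell $i\bmod2^n$, least significant bit first, and $c$ is the carry. Consequently, the formula
$$o=b\wedge c\wedge\bigcirc s$$
first holds exactly $n2^n-1=K$ steps later.

For $a\in\Gamma$, let $\mathit{other}(a)$ be the disjunction of the letters in $\Gamma\setminus\{a\}$. Let $\mathit{rej}$ be the disjunction of the rejecting letters. Define
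$$
\begin{aligned}
\theta_{|y|}&=\neg o\ \mathcal W\ (\neg o\wedge\mathit{other}(\sqcup)),\\
\theta_j&=\mathit{other}(y[j])\vee\bigcirc\theta_{j+1}\qquad\text{for }j<|y|,\\
\eta&=\mathit{rej}\vee\bigvee_{a,a',a''\in\Gamma}\Big(a\wedge\bigcirc a'\wedge\bigcirc^2a''\wedge\big(\neg o\ \mathcal W\ (o\wedge\mathit{other}(f(a,a',a'')))\big)\Big),\\
\rho&=(\mathsf{mark}\wedge\mathit{clock}\wedge\theta_0)\ \vee\ \Box\big(\mathsf{mark}\to(\mathit{clock}\wedge\eta)\big).
\end{aligned}
$$
Then $\rho$ is a safety formula of length $O(n+|\alpha|)$.

Let $D\subseteq Y_w$ be a refutation. Any letter of $\Gamma$ that is present in $D$ at time $t$ equals $w[t]$. If the first disjunct of $\rho$ holds, then $\theta_0$ exhibits a position below $K$ at which $w$ violates (1). Otherwise, $\mathit{clock}\wedge\eta$ holds at a marked time $t$. Then $w[t]$ is rejecting, or (2) fails at $t$.

Conversely, suppose that $w$ has a fault. Let $t=0$ if the fault is a violation of (1). Otherwise let $t$ be a time at which $w[t]$ is rejecting or (2) fails. Let $D$ consist of all $\Gamma$-events of $Y_w$, the event $\langle t,h\rangle$, and the events on $s,b,c$ that make $\mathit{clock}$ true at $t$. Then $\mathsf{mark}$ holds exactly at $t$, and $D\subseteq Y_w$ is a refutation. ∎

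*Proof (of Theorem 3). Item 1.* Build the NBA of Lemma 3, and search it for a reachable cycle through an accepting state. If there is none, there is no MSR. Otherwise we obtain a lasso of an MSR whose length is at most twice the number of states.

*Item 2, membership.* We can instead guess this path one transition at a time, storing a constant number of states. This takes space polynomial in $N$ and the input size. By Savitch's theorem, existence is in EXPSPACE, and in PSPACE for fixed $\varphi$.

*Item 2, hardness.* We may assume that $M$ never moves to the left of its starting cell. If $M$ uses at most $K-3$ cells on $\alpha$, then by Observation 2 a correct word exists iff $M$ does not reject $\alpha$. By Lemmas 4 and 5, this holds iff $\langle\varphi_\rho,T,\emptyset^\omega\rangle$ has an MSR.

For EXPSPACE-hardness, fix a machine $M$ that decides an EXPSPACE-complete language in space $2^{p(|\alpha|)}$, where $p$ is a polynomial with $p(k)\ge k$. Apply Lemma 5(2) with $n=p(|\alpha|)+2$.

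For PSPACE-hardness, fix a machine $M$ that decides a PSPACE-complete language in polynomial space $p(|\alpha|)\ge|\alpha|$. Apply Lemma 5(1) with $K=p(|\alpha|)+4$. Here $\rho=\mathit{true}$, so the effect does not depend on $\alpha$.

*Item 3.* Let $M$ count in binary forever, starting from the input $\alpha=0$, with the least significant bit in cell $1$. It has no rejecting state. By Lemmas 4 and 5, the only MSR is $E\setminus Y_w$ for $w=w_{\alpha,K}$.

While counting to $2^{K-4}-1$, the machine stays within cells $1,\dots,K-3$ and passes through at least $2^{K-4}$ different configurations. By Observation 2, $w$ has at least $2^{K-4}$ different suffixes. So does $E\setminus Y_w$, which is obtained from $w$ by an injective renaming of letters.

A word with a lasso of length $\ell$ has at most $\ell$ different suffixes. Hence every lasso of the MSR has length at least $2^{K-4}$. For the first claim, take $K=n2^n-1$ in Lemma 5(2). For the second, take $K=n+4$ in Lemma 5(1). ∎

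## 6 Contrastive Explanations

For MCEs, [9] gives a doubly exponential synthesis procedure. Our checkers show that two exponentials are necessary here too. The EXPSPACE-completeness in the next theorem is essentially the result of Bozzelli and Pearce on minimal LTL models [2]. We include a proof over a fixed set of propositions, because a transition table is exponential in the number of inputs.

**Theorem 4.** *Items 2 and 3 of Theorem 3 also hold for MCEs, for general LTL effects.*

*Proof.* Consider NBAs that read the pairs $(\pi[t]\cap\mathrm{IP},D[t])$. An NBA with $N$ states checks that $D$ is bad. An NBA with $2N$ states checks that a proper subset of $D$ is bad: it guesses the subset, runs $\mathcal B$, and records whether an event has been omitted. Intersect the first with the complement of the second, and supply $\pi$ as in Lemma 3. The result accepts the minimal bad sets, and the space bounds follow as in Theorem 3.

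For the lower bounds, take a checker $(T,\rho)$ and $\pi=\emptyset^\omega$. Let the effect be the negation of
$$\Box(\mathit{full}\wedge\neg\mathit{two}\wedge z)\ \vee\ (\Diamond\mathsf{mark}\wedge\rho\wedge\Box\Diamond z).$$
A set that satisfies the second disjunct is not a minimal bad set, since it stays bad when one $z$-event is removed. The sets that satisfy the first disjunct are the sets $D_w=Y_w\cup(\mathbb N\times\{z\})$, and these are pairwise incomparable.

If a subset of $D_w$ satisfies the second disjunct, then removing its $z$-events gives a refutation inside $Y_w$. If $D\subseteq Y_w$ is a refutation, then $D\cup([1,\infty)\times\{z\})$ is a bad proper subset of $D_w$. Hence the minimal bad sets are exactly the sets $D_w$ such that $w$ passes. The lower-bound arguments of Theorem 3 now apply, with this fact in place of Lemma 4. ∎

The *minimal temporal contrastive explanation* (MTCE) of an instance is the set of input sequences of all its MCEs [9].

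**Corollary 1.** *Deciding whether the language of a given NBA is the MTCE of an instance is EXPSPACE-hard.*

*Proof.* The MTCE is empty iff there is no MCE, and EXPSPACE is closed under complement. ∎

*Remark 1.* This problem is stated to be PSPACE-complete in [9, Section 7.2]. The argument there concerns whether every member of the candidate set is an MCE. Equality with the MTCE also requires that every MCE belong to the candidate set. By Corollary 1 and the space hierarchy theorem, the equality problem is not in PSPACE.

## 7 Related Work

*Sufficient reasons and contrastive explanations.* The problems studied here were introduced in [9], which also shows that MSRs need not exist, and that one can be chosen ultimately periodic when they do. Its synthesis formula has two quantifier alternations, for which the general model-checking bound is doubly exponential space [7].

For finite traces, Fionda, Ielo and Ricca [8] show that verifying a minimal reason is DP-complete. Ferrère, Maler and Ničković [5] explain traces by temporal implicants, which their algorithm does not guarantee to be minimal. Viewing reasons as hitting sets, as in Observation 1, is standard for classifiers [11].

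*Causality for temporal properties.* Under the subset similarity relation, the temporal cause of Finkbeiner, Frenkel, Metzger and Siber [6] consists of the inputs of the traces $\pi\oplus Y$ with $Y$ free. Our automaton for condition (A) is therefore essentially their construction. Carelli, Finkbeiner and Siber [4] prove doubly exponential lower bounds on the size of automata for causes. MSRs correspond to the maximal elements of a cause, and our bounds concern the existence, recognition and length of a single such element.

*Minimality over infinite words.* The closest earlier lower bound is that of Bozzelli and Pearce [2], who prove that deciding whether an LTL formula has a minimal model is EXPSPACE-complete. Our use of the proposition $z$ to destroy unwanted minimal objects is in the spirit of their reduction. Minimal models correspond to minimal bad sets, whereas MSRs are minimal hitting sets of the bad sets. Bruyère, Grandmont and Raskin [3] show that the existence of a maximal element is PSPACE-complete when the relation itself is given by a deterministic parity automaton.

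The hardness in Theorem 2 rests on the results of Gawrychowski et al. [10] on existential length universality. They also use the method of guessing a length in binary and powering a matrix.

## 8 Conclusions

We have settled the complexity of verification and existence of MSRs for LTL effects, and shown that synthesizing an MSR as a lasso takes doubly exponential time in the worst case. Sufficiency can be checked in polynomial space, so the additional cost is due to minimality.

One case that we leave open is synthesis for safety effects. By Theorems 1 and 3, they always have an MSR with a lasso of at most doubly exponential length. We do not know whether singly exponential length is always enough.
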